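# Guessing Curves of Learned Blocklists: Certification and Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A password blocklist is usually built by banning the most frequent passwords in a sample. Some popular passwords are undersampled and escape the list, and an attacker who knows the distribution will guess these first. We ask what the guessing curve of such a learned blocklist is, and whether its own training data can certify it. A recent analysis of PIN blocklists applies a binomial confidence bound to the filtered sample. We show that this can fail with probability close to one. For a list of size $x$ and a budget of $G$ guesses, dividing the error parameter by $\binom{x+G}{G}$ restores validity for every distribution, and no smaller power of this factor does. We then determine, up to a factor $1+o(1)$, the best security achievable by any algorithm that bans passwords from a sample of size $N$. This holds under a regularity condition that covers Zipf laws, and one parameter-free rule attains and certifies the optimum. For Zipf laws with exponent $s>1$, it is optimal to spare every password seen fewer than an explicit $\Theta(\log N)$ times. Banning the whole sample is worse by an unbounded factor, even when usability is ignored.

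## 1 Introduction

A defender who wants to limit online guessing can forbid popular passwords. How many should be forbidden? How often will an attacker with $G$ guesses succeed afterwards? Since the password distribution is unknown, both questions must be answered from a sample, and often only one sample is available.

Blocki and Liu [6] developed confidence bounds on the success rate $\lambda_G$ of an attacker who knows the distribution. The recent work [1] tightens these for small $G$ using binomial tails, and applies them to blocklists. Its experiment [1, Section 5.3.3] deletes the $x$ most frequent PINs from a dataset. It then treats the remainder as an iid sample from the distribution conditioned on avoiding the list.

This is justified for a list fixed in advance. A list chosen from the same data behaves differently. The passwords that remain were selected for having low counts, and the attacker picks the most probable among them. Their counts therefore understate their probabilities. We show that this effect determines both the correct confidence bound and the best size for the list.

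### 1.1 Our Contributions

First, we show how to certify a blocklist on its training data. The upper bound of [1] is valid for any data-dependent list of size $x$ once its error parameter $\delta$ is replaced by $\delta/\binom{x+G}{G}$ (Theorem 1). The size of the password space plays no role. The correction is necessary (Theorem 2). Without it, a nominal 99% bound at $G=1$ can fail with probability above 24% for $x=27$, 63% for $x=100$, and 99.99% for $x=1000$.

Second, we find an asymptotically optimal way to learn a blocklist, which is our main result. The rule is to choose the size whose certificate is smallest. For regular distributions, its certificate is at most $(1+o(1))V$ for an explicit quantity $V$ (Theorem 4). No algorithm that bans sampled passwords can push the attacker's true success rate below $(1-o(1))V$, even if it knows the sorted probabilities and certifies nothing (Theorem 5).

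Third, we evaluate $V$ for Zipf laws. For exponents $s<1$ and support much larger than the sample, banning every observed password is asymptotically optimal. For $s>1$ it loses a factor $\Omega((\log N)^{1-1/s})$. For example, when $s=2$ and $G$ is fixed, it is optimal to ban the passwords seen more than about $0.40\ln N$ times. The uncorrected bound understates the attacker's success against that list by a factor of at least about $3.5$.

### 1.2 Related Work

**Choosing Blocklists.** Blocki et al. [5] introduced the normalized probabilities model and computed the optimal blocklist for a known distribution. Their sampling algorithm has an additive guarantee and uses a number of samples polynomial in the number of candidate rules. For blocklists, every password is a rule. Schechter et al. [11] proposed banning passwords by observed popularity, and Markert et al. [9] compared list sizes in user studies. We know of no earlier determination of the best list learnable from a given number of samples.

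**Unseen Symbols.** Painsky [10] bounds the largest probability of an unobserved symbol by a data-independent quantity of order $(\ln N)/N$. Colombi et al. [8] give data-dependent bounds in a Bernoulli product model. In our terms, these works treat $G=1$ with the whole sample banned and no renormalization. The total mass of rare symbols is well studied [3]. A logarithm caused by *over*sampling appears in the sample complexity of min-entropy estimation [2].

**Inference After Selection.** The binomial limits in [1] are those of Clopper and Pearson [7]. The idea that a selected parameter may need a multiplicity correction over only a small family appears in Benjamini et al. [4] and in Zrnic and Fithian [12]. Section 3 uses this idea with a family determined by the true ranking.

## 2 Background And Notation

We index passwords by rank, so that the distribution $\mathcal P$ has probabilities $p_1\ge p_2\ge\cdots$, padded with zeros if necessary. Let $\lambda_j=p_1+\dots+p_j$. The dataset $D$ consists of $N$ iid samples. Password $i$ has count $X_i$ and expected count $\mu_i=Np_i$. For a set $S$ we write $p(S)$, $X(S)$ and $\mu(S)$ for the corresponding sums.

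Let $F_j$ be the total count of the $j$ most frequent passwords. For $x$ at most the number of distinct passwords in $D$, let $B_x$ be the set of the $x$ most frequent ones, with ties broken at random.

**Attack Model.** As in [1, 5], users facing a blocklist $B$ draw from $\mathcal P$ conditioned on avoiding $B$. The attacker knows $\mathcal P$ and $B$, and so succeeds within $G$ guesses with probability

$$\lambda_G^B=\frac{\max\{p(S): |S|\le G,\ S\cap B=\emptyset\}}{1-p(B)}.$$

We set $\lambda_G^B=1$ if $p(B)=1$.

**Binomial Bounds.** For $0<\delta<1$, let $UB_\delta(w,n)$ be the value of $q$ with $\Pr[\mathrm{Bin}(n,q)\le w]=\delta$. Let $LB_\delta(w,n)$ be the value with $\Pr[\mathrm{Bin}(n,q)\ge w]=\delta$. By convention $UB_\delta(n,n)=1$ and $LB_\delta(0,n)=0$. If $Y\sim\mathrm{Bin}(n,q)$, then each of the events $q>UB_\delta(Y,n)$ and $q<LB_\delta(Y,n)$ has probability at most $\delta$ [7].

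In this notation, the bound that [1] uses for $\lambda_G^{B_x}$ is

$$UB_\delta(F_{x+G}-F_x,\ N-F_x).\tag{1}$$

## 3 New Techniques for Certifying Learned Blocklists

One function will describe how far a count can fall below its mean. For $0\le u\le m$ let

$$h(u,m)=m-u-u\ln(m/u),\qquad h(0,m)=m.$$

This function is decreasing in $u$ and strictly increasing in $m$. For $\ell\ge0$, let $M(u,\ell)$ be the unique $m\ge u$ with $h(u,m)=\ell$. The next two claims are proved in Appendix A.

**Claim 1.** *The function $M$ is nondecreasing in both arguments and homogeneous of degree one. It satisfies $M(u,\ell)\ge u+\ell$, with equality if $u=0$ or $\ell=0$. There is a function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ such that*

$$|u'-u|+|\ell'-\ell|\le\varepsilon(u+\ell)\quad\Longrightarrow\quad M(u',\ell')\le(1+\omega(\varepsilon))M(u,\ell).$$

**Claim 2.** *The quantity $UB_\delta(w,w+y)$ is nondecreasing in $w$ and nonincreasing in $y$. Moreover,*

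$$n\,UB_\delta(w,n)\le M(w,\ln(1/\delta)),\qquad n\,LB_\delta(w,n)\ge w-\sqrt{2w\ln(1/\delta)}.$$

### 3.1 Upper Bound

Whichever $x$ passwords are banned, the attacker's $G$ guesses lie among the $x+G$ most probable ones. We do not know which passwords those are, but they do not depend on the sample.

**Theorem 1.** *Fix $\mathcal P$, $x\ge0$ and $G\ge1$, and let $\delta'=\delta/\binom{x+G}{G}$. Let $W_B$ be the total count of the $G$ most frequent passwords outside $B$. With probability at least $1-\delta$, every $B$ with $|B|\le x$ satisfies*

$$\lambda_G^B\le UB_{\delta'}(W_B,\ W_B+N-F_{x+G}).$$

*In particular, on this event $\lambda_G^{B_x}\le UB_{\delta'}(F_{x+G}-F_x,\ N-F_x)$.*

*Proof.* Let $n=x+G$ and $R=\{1,\dots,n\}$. If $\lambda_n=1$, then $F_n=N$ and the bound equals $1$. So assume $\lambda_n<1$, and let $Y=N-X(R)$. For each $G$-subset $S$ of $R$ put

$$q_S=\frac{p(S)}{p(S)+1-\lambda_n}.$$

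Conditioned on $X(S)+Y$, the count $X(S)$ is binomial with that many trials and success probability $q_S$. By a union bound, with probability at least $1-\delta$ we have

$$q_S\le UB_{\delta'}(X(S),\ X(S)+Y)\quad\text{for all such }S.\tag{2}$$

Given $B$, let $S$ consist of the $G$ smallest ranks outside $B$. Then $S\subseteq R$. Since $|B\cup S|\le n$, we have $p(B)+p(S)\le\lambda_n$. Hence $1-p(B)\ge p(S)+1-\lambda_n$, which gives $\lambda_G^B\le q_S$. Finally, $X(S)\le W_B$ and $Y\ge N-F_n$, so (2) and Claim 2 give the result. □

### 3.2 The Correction Is Necessary

**Theorem 2.** *Consider the bound (1) with error parameter $\gamma$ in place of $\delta$.*

*(a) For $G=1$ and any $x$, the supremum over $N$ and $\mathcal P$ of its failure probability is at least $1-(1-\gamma)^{x+1}$.*

*(b) Fix $\delta$ and $0\le\theta<1$, and let $\gamma=\delta/\binom{x+G}{G}^{\theta}$. Then this supremum tends to $1$ as $x/G\to\infty$.*

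*Proof.* Give $x+G$ popular passwords probability $\mu/N$ each, and spread the remaining mass evenly over $N^3$ others. Every list of size $x$ has $\lambda_G^B\ge G\mu/N$. Let $N\to\infty$ with $x,G,\mu$ fixed. The popular counts converge to independent $\mathrm{Poi}(\mu)$ variables. With probability tending to one, no other password repeats and $F_x=o(N)$.

(a) Define $\mu_0$ by $\Pr[\mathrm{Poi}(\mu_0)\le1]=\gamma$, and take $\mu>\mu_0$. Suppose some popular password has count at most $1$. Then at most $x$ passwords repeat, so $F_{x+1}-F_x\le1$. The bound is then at most $(\mu_0+o(1))/N$, and it fails. The limiting probability of this event is $1-(1-\Pr[\mathrm{Poi}(\mu)\le1])^{x+1}$. Now let $\mu\downarrow\mu_0$.

(b) Let $\rho=\ln(x/G)$ and $\mu=\theta'\rho$, where $\theta<\theta'<1$. In the limit, the number of unseen popular passwords is binomial with mean at least $G(x/G)^{1-\theta'}$. It is therefore at least $G$ with probability tending to one as $x/G\to\infty$. On that event at most $x$ passwords repeat, so $F_{x+G}-F_x\le G$. We also have

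$$\ln\binom{x+G}{G}\le G\ln\big(e(1+x/G)\big),\tag{3}$$

so $\ln(1/\gamma)\le G(\theta\rho+O(1))$. By Claims 1 and 2, the bound is at most $(\theta+o(1))G\rho/N$. This is less than $G\mu/N$. □

For $G=1$, the worst-case failure probability of Theorem 1 thus lies between $1-e^{-\delta}$ and $\delta$.

### 3.3 Choosing the Size From the Data

To select $x$ after seeing $D$, we need a bound that holds for all sizes at once. A union bound over $x$ in Theorem 1 would spoil the leading constant for fixed $G$. We avoid this by bounding the numerator and denominator separately. Let $Z=G(1+\ln(N+1))$ and define the *certificate*

$$U_x=\frac{UB_{\delta_x}(F_{x+G}-F_x,\ N)}{LB_{\delta/(2N+2)}(N-F_x,\ N)},\qquad \delta_x=\frac{\delta}{2Z\binom{x+G}{G}}.$$

We set $U_x=\infty$ if the denominator vanishes.

**Theorem 3.** *For every $\mathcal P$ and $G$, with probability at least $1-\delta$ we have $\lambda_G^{B_x}\le U_x$ for all $x$.*

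*Proof.* To each $G$-set $S$ with largest rank $j\le N+G$, assign the error parameter $\delta_{j-G}$. These parameters sum to

$$\frac{\delta}{2Z}\sum_{j=G}^{N+G}\frac{\binom{j-1}{G-1}}{\binom jG}=\frac{\delta}{2Z}\sum_{j=G}^{N+G}\frac Gj\le\frac\delta2.$$

So, except with probability $\delta/2$, all these sets satisfy $p(S)\le UB_{\delta_{j-G}}(X(S),N)$. The optimal set $S$ against $B_x$ has $j\le x+G$ and $X(S)\le F_{x+G}-F_x$. Since $\delta_{j-G}\ge\delta_x$, its mass is at most the numerator of $U_x$.

The number of samples with rank above $x$ has law $\mathrm{Bin}(N,1-\lambda_x)$ and is at least $N-F_x$. So, except with probability $\delta/2$, the denominator of $U_x$ is at most $1-\lambda_x$ for all $0\le x\le N$. Finally, $1-\lambda_x\le1-p(B_x)$. □

**The Learning Rule.** Choose $\hat x$ to minimize $U_x$, ban $B_{\hat x}$, and report $U_{\hat x}$. Computing $\hat x$ and $U_{\hat x}$ requires only $G$, $\delta$ and the frequency list.

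## 4 Theoretical Analysis of the Best Learnable Blocklist

We now let $N\to\infty$, with $\mathcal P$ and $G$ allowed to depend on $N$. Put

$$L=\ln N,\qquad H=\{i:\mu_i>1\},\qquad \ell=\ln(|H|/G),\qquad T(u)=\sum_{i:\,\mu_i\le u}\mu_i.$$

We call the sequence *regular* if there are constants $0\le g<a\le1$ and $v_0\ge0$ with the following properties.

- **(R1)** $|H|=N^{a+o(1)}$ and $G=N^{g+o(1)}$.
- **(R2)** Every password in the support has $\mu_i\ge(v_0-o(1))L$. For all constants $c>b>v_0$, at least $N^{a-o(1)}$ passwords have $bL<\mu_i\le cL$.

Condition (R2) says that the expected counts have no gaps at the scale $\ln N$. The Zipf laws of Section 5 satisfy it with $v_0=0$. The case $v_0>0$ covers small supports, such as a Zipf law with $s<1$ on $k$ PINs when $N/(k\ln k)$ tends to a positive constant.

Intuitively, a password with expected count $m$ falls below a cutoff $u$ with probability about $e^{-h(u,m)}$. With roughly $|H|$ candidates, $G$ of them escape as long as $h(u,m)<\ell$. The attacker's guesses then have expected count about $M(u,\ell)$ each, while the allowed passwords have total expected count about $T(u)$. This suggests that the best achievable success rate is

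$$V=\inf_{u>0}\frac{G\,M(u,\ell)}{T(u)}.$$

For a regular sequence $\ell=(a-g+o(1))L$, and taking $u=(v_0+2)L$ gives

$$V\le N^{g-a+o(1)}.\tag{4}$$

Throughout this section the sequence is regular and $\ln(1/\delta)=o(L)$. "Whp" means with probability tending to one. Each proof fixes a small $\varepsilon>0$ and then takes $N$ large. The symbol $\eta$ denotes a quantity, possibly different at each use, that is independent of $N$ and tends to $0$ with $\varepsilon$.

### 4.1 The Learning Rule Attains $V$

**Lemma 1.** *Let $u=u_N$ satisfy $T(u)\ge N^{a-o(1)}$. Let $t=(1+\varepsilon)u+\varepsilon L$, and let $x$ be the number of passwords with count above $t$. Then whp*

$$N-F_x\ge(1-o(1))T(u)\qquad\text{and}\qquad U_x\le(1+\eta)\frac{G\,M(u,\ell)}{T(u)}.$$

*Proof.* Let $r=\lceil\varepsilon L\rceil$. The probability that some password outside $H$ appears at least $r$ times is at most

$$\sum_{i\notin H}\frac{\mu_i^r}{r!}\le\frac N{r!}=o(1).$$

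So whp $x\le|H|$. Then (3) gives $\ln(1/\delta_x)\le G(\ell+o(L))$. Also $F_{x+G}-F_x\le Gt$. By Claims 1 and 2, the numerator of $U_x$ is at most

$$\frac{G\,M(t,\ell+o(L))}N\le(1+\eta)\frac{G\,M(u,\ell)}N.$$

The total count of the passwords with $\mu_i\le u$ is binomial with mean $T(u)\to\infty$. Whp it is $(1+o(1))T(u)$. For each such password, Chebyshev's inequality gives

$$\mathbb E[X_i\mathbf 1_{X_i>t}]=\mu_i\Pr[\mathrm{Bin}(N-1,p_i)>t-1]\le\frac{\mu_i\,u}{(\varepsilon u+\varepsilon L-1)^2}\le\frac{\mu_i}{2\varepsilon^2L}.$$

By Markov's inequality, whp only $o(T(u))$ of these samples are banned. This proves the first assertion. By Claim 2, the denominator of $U_x$ is then at least $(1-o(1))T(u)/N$, which proves the second. □

**Theorem 4.** *Whp $U_{\hat x}\le(1+o(1))V$.*

*Proof.* Choose $u$ with $G\,M(u,\ell)/T(u)\le(1+\varepsilon)V$. Since $M(u,\ell)\ge\ell$, inequality (4) forces $T(u)\ge N^{a-o(1)}$. Lemma 1 gives $U_{\hat x}\le(1+\eta)V$ whp, and $\varepsilon$ is arbitrary. □

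### 4.2 No Learner Does Better

A *learner* is any randomized algorithm that reads $D$ and outputs a set $B$ of strings that occur in $D$. It may depend on $N$, $G$ and $\mathcal P$, and it need not ban in order of frequency.

To prevent the answer from being built into the learner, we permute the strings of the passwords in $H$ uniformly at random before sampling. We compute $\lambda_G^B$ for the permuted distribution. The learner thus knows all the probabilities, but not which string in $H$ has which. For a learner that treats strings symmetrically, such as our rule, the permutation has no effect.

Let $A$ be the set of ranks in the support that the learner allows. For integers $k$ with $v_0<k\varepsilon\le1/\varepsilon+2\varepsilon$, define

$$I_k=\{i:\ k\varepsilon L<\mu_i\le(k+1)\varepsilon L\}\subseteq H.$$

For such $k$ and an integer $j$, call the pair $(k,j)$ *exposed* if

$$0\le j\le k\varepsilon L\qquad\text{and}\qquad h\big(j,(k+1)\varepsilon L\big)\le\ell-\varepsilon L.$$

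The next lemma says that a learner cannot allow many passwords of count $j$ without also allowing $G$ members of $I_k$.

**Lemma 2.** *For every learner, whp the following holds for all exposed pairs $(k,j)$. If $j=0$, or if $A$ contains at least $N^{a-\varepsilon/2}$ members of $H$ with count $j$, then $|A\cap I_k|\ge G$.*

*Proof.* There are $O(L)$ exposed pairs. First suppose that the counts are independent $\mathrm{Poi}(\mu_i)$ variables. For $i\in I_k$, Stirling's bound gives

$$\Pr[X_i=j]\ge\frac{e^{-h(j,\mu_i)}}{e\sqrt{j+1}}\ge N^{g-a+\varepsilon-o(1)}.$$

By (R2), the number of members of $I_k$ with count $j$ has mean at least $N^{g+\varepsilon-o(1)}$. By Chernoff's bound it is at least half its mean, except with probability $\exp(-N^{\varepsilon-o(1)})$.

The true counts are the Poisson counts conditioned on summing to $N$, an event of probability at least $1/(e\sqrt N)$. So in the true model too, whp every exposed pair has at least $N^{g+\varepsilon-o(1)}\ge G$ such members. This settles $j=0$, because unseen passwords are allowed.

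For $j\ge1$, condition on $D$, on the learner's coins, and on counts $(X_i)$ with the property just shown. This fixes the set of allowed strings. Every permutation that matches each rank to a string of the same count has the same likelihood $\prod_i p_i^{X_i}$. Hence the strings of $H$ with count $j$ are matched to the ranks of $H$ with count $j$ by a uniformly random bijection.

Suppose at least $N^{a-\varepsilon/2}$ of these strings are allowed. The number of allowed ones with rank in $I_k$ is hypergeometric, with mean at least

$$N^{a-\varepsilon/2}\cdot\frac{N^{g+\varepsilon-o(1)}}{|H|}=N^{g+\varepsilon/2-o(1)}.$$

Its variance is at most its mean. By Chebyshev's inequality, it is below $G$ with probability at most $N^{-\varepsilon/2+o(1)}$. A union bound over the exposed pairs finishes the proof. □

**Theorem 5.** *For every learner, whp $\lambda_G^B\ge(1-o(1))V$.*

*Proof.* Fix $\varepsilon<(a-g)/10$ and let $c=\varepsilon^3/5$. Call $i\in H$ *atypical* if $\mu_i\le L/\varepsilon$ and $|X_i-\mu_i|>\varepsilon L$. By Bernstein's inequality, each $i$ is atypical with probability at most $2N^{-\varepsilon^3/4}$. By Markov's inequality, whp at most $N^{a-c}$ passwords are atypical. Assume this and the conclusion of Lemma 2.

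If $|A|\le G$, then $\lambda_G^B=1\ge V$. Otherwise let $m$ be the average of the $G$ largest values $\mu_i$ in $A$. Then $\lambda_G^B=Gm/\mu(A)$, and all other members of $A$ have $\mu_i\le m$. We will find $u>0$ such that

$$M(u,\ell)\le(1+\eta)m\qquad\text{and}\qquad\mu(A)\le Gm+T(u)+N^{a-c+o(1)}.\tag{5}$$

*Case 1: $m\ge L/\varepsilon$.* Take $u=m$. The second inequality is immediate. The first follows from Claim 1, since $\ell\le L\le\varepsilon m$ and $M(m,0)=m$.

*Case 2: $m<L/\varepsilon$.* Let $k=\lceil m/(\varepsilon L)\rceil+1$ and $\bar m=(k+1)\varepsilon L$. Then

$$m+\varepsilon L\le k\varepsilon L\qquad\text{and}\qquad\bar m\le m+3\varepsilon L.$$

By (R2) we have $m\ge(v_0-o(1))L$, so $k$ lies in the range where $I_k$ is defined. Every member of $I_k$ has $\mu_i>m$, and therefore $|A\cap I_k|<G$.

By Lemma 2, the pair $(k,0)$ is not exposed. This means that

$$\bar m>\ell-\varepsilon L\ge(a-g)L/2.\tag{6}$$

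The function $h(\cdot,\bar m)$ decreases from $\bar m$ to $0$. So there is $u_0\in(0,\bar m)$ with $h(u_0,\bar m)=\ell-\varepsilon L$. Set $u=u_0+\varepsilon L$. Claim 1 and (6) give

$$M(u,\ell)\le(1+\eta)M(u_0,\ell-\varepsilon L)=(1+\eta)\bar m.$$

Inequality (6) and $\bar m-m\le3\varepsilon L$ also give $\bar m\le(1+\eta)m$. This proves the first part of (5).

For every integer $j\in[u_0,k\varepsilon L]$, the pair $(k,j)$ is exposed. By Lemma 2, $A$ contains fewer than $N^{a-\varepsilon/2}$ members of $H$ with each such count. A member of $A$ with $u<\mu_i\le m$ lies in $H$, and it is either atypical or has a count in $[u_0,k\varepsilon L]$. The total expected count of these members is therefore at most

$$\frac L\varepsilon\Big(N^{a-c}+O(L)\,N^{a-\varepsilon/2}\Big)=N^{a-c+o(1)}.$$

This proves the second part of (5).

In both cases, the definition of $V$ gives $T(u)\le G\,M(u,\ell)/V\le(1+\eta)Gm/V$. Also $m\ge\ell/(1+\eta)\ge1$. Hence

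$$\frac1{\lambda_G^B}=\frac{\mu(A)}{Gm}\le1+\frac{1+\eta}V+N^{a-g-c+o(1)}.$$

By (4), the first and last terms are $o(1/V)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

**Discussion.** Theorems 3, 4 and 5 together show that, with probability at least $1-\delta-o(1)$,

$$(1-o(1))V\le\lambda_G^{B_{\hat x}}\le U_{\hat x}\le(1+o(1))V.$$

The certificate is therefore asymptotically exact, and the list it selects is asymptotically optimal. To first order, the defender loses nothing by having to certify the list or by not knowing the shape of the distribution.

Some regularity is needed for such a conclusion. Take $G=1$, spread mass $1-N^{-2}$ evenly over ten passwords, and spread the rest evenly over either one password or $N$ passwords. The sample cannot distinguish the two cases. Banning all ten gives success rate $1$ in the first case and $1/N$ in the second. Banning fewer gives at least about $1/10$ in both, a value attained by banning none. So no learner is nearly optimal in both cases.

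## 5 Applications to Zipf Distributions

Let $p_i\propto i^{-s}$, and define $K$ by $\mu_i=(K/i)^s$. Assume $G=K^{\beta+o(1)}$ for a constant $0\le\beta<1$, which includes every fixed $G$. In both settings below $K=N^{a+o(1)}$ with $a>0$, and $|H|\sim K$. Each interval $(bL,cL]$ with $0<b<c$ contains $\Theta(KL^{-1/s})$ of the $\mu_i$. So the sequence is regular with $v_0=0$, and $\ell\sim\ln(K/G)$.

### 5.1 Steep Distributions

**Corollary 6.** *Let $s>1$, with infinite support. Define $\tau\in(0,1)$ and $u^*$ by*

$$\frac{\tau\ln(1/\tau)}{1-\tau}=1-\frac1s,\qquad u^*=\frac{s\tau}{1-\tau}\,\ell.$$

*Then*

$$V\sim\frac{s-1}{\tau}\cdot\frac{G\,(u^*)^{1/s}}{K},$$

*and the following hold whp.*

*(a) Banning the passwords seen more than $u^*$ times gives success rate $(1+o(1))V$.*

*(b) For that list and fixed $\delta$, the uncorrected bound (1) is at most $(\tau+o(1))V$.*

*(c) Banning every password in $D$ gives success rate $\Omega((\ln N)^{1-1/s})\cdot V$.*

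*Proof.* Write $\alpha=1/s$. Comparison with an integral gives $T(u)\le\frac s{s-1}Ku^{1-\alpha}$ for all $u>0$. It also gives $T(u)\sim Ku^{1-\alpha}/(s-1)$, uniformly for $u/\ell$ in compact subsets of $(0,\infty)$. Since $M(u,\ell)\ge u+\ell$, the first estimate lets us restrict the infimum defining $V$ to such a subset.

Parametrize $u=zM(u,\ell)$ with $0<z<1$. Then $M(u,\ell)=\ell/\varphi(z)$, where $\varphi(z)=1-z+z\ln z$, and

$$\frac{M(u,\ell)}{u^{1-\alpha}}=\frac{\ell^\alpha}{\varphi(z)^\alpha z^{1-\alpha}}.$$

This tends to infinity at both endpoints. Its derivative vanishes exactly when $z\ln(1/z)/(1-z)=1-\alpha$. The left side of this equation increases from $0$ to $1$, so $\tau$ is the unique minimizer. There $\varphi(\tau)=\alpha(1-\tau)$, so $u=u^*$ and $M(u^*,\ell)=u^*/\tau$. This gives the formula for $V$.

For (a), apply Lemma 1 with $u=(u^*-\varepsilon L)/(1+\varepsilon)$, so that $t=u^*$. Theorem 3 with $\delta=1/L$ then gives the upper bound, and Theorem 5 gives the lower bound.

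For (b), Claim 2 and the first assertion of Lemma 1 bound (1) by

$$\frac{M(Gu^*,\ln(1/\delta))}{N-F_x}\le(1+\eta)\frac{Gu^*}{T(u^*)}\le(\tau+\eta)V.$$

For (c), apply Lemma 2 with $j=0$ and the largest $k$ such that $(k+1)\varepsilon L\le\ell-\varepsilon L$. It yields $G$ unseen passwords with $\mu_i\ge\ell-3\varepsilon L$. The variable $\mu(A)=\sum_i\mu_i\mathbf 1_{X_i=0}$ has mean at most $\sum_i\mu_ie^{-\mu_i}$. Its terms are negatively correlated, so its variance is at most $\sum_i\mu_i^2e^{-\mu_i}$. Both sums are at most $|H|+T(1)=O(K)$. So whp $\mu(A)=O(K)$, and the success rate is $\Omega(G\ell/K)=\Omega(\ell^{1-\alpha}V)$. □

If the ranking were known, banning the top $x\gg G$ passwords would give success rate about $(s-1)G/x$, and longer lists would keep helping. The existence of a best size is caused entirely by sampling. Lowering the cutoff below $u^*$ removes allowed mass faster than it weakens the strongest survivors.

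For $s=2$ we have $\tau\approx0.285$, which gives the numbers in Section 1.1. Corollary 6 also shows the cost of certifying on a holdout set. Training on only $\theta N$ samples increases $V$ by a factor asymptotic to $\theta^{-1/s}$.

### 5.2 Flat Distributions

**Corollary 7.** *Let $0<s<1$, with support size $\lceil N^\kappa\rceil$ and $1<\kappa<1/(1-s)$. Then $V\sim G\ln(K/G)/N$, and whp banning every password in $D$ gives success rate $(1+o(1))V$.*

*Proof.* Here $a=(1-\kappa(1-s))/s\in(0,1)$. For fixed $u>0$, the passwords with $\mu_i>u$ have total probability $O((K/N^\kappa)^{1-s})=o(1)$. Hence $T(1)\sim N$. Since $M(1,\ell)\sim\ell$ and always $V\ge G\ell/N$, we get $V\sim G\ell/N$.

The expected total probability of the observed passwords is at most $u+o(1)$ for every fixed $u>0$. So whp the unseen passwords have mass $1-o(1)$. They are all allowed by $B_{\hat x}$. By Theorems 3 and 4 with $\delta=1/L$, whp any $G$ of them have mass at most $(1+o(1))V$. Theorem 5 gives the matching lower bound. □

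**Limitations.** We assume iid samples, exact counts and the normalized probabilities model. Theorems 4 and 5 are asymptotic, and convergence may be slow. Theorem 5 does not cover lists that use the structure of strings to ban unseen passwords. We ran no experiments. Theorem 2 shows that the method behind the blocklist upper bounds in [1] lacks its stated confidence guarantee. It does not show that the curves plotted for that particular dataset are wrong.

## 6 Conclusion

A blocklist can be certified on the sample that produced it, at the cost of a factor $\binom{x+G}{G}$ in the error parameter. For regular distributions, minimizing the resulting certificate is asymptotically optimal among all ways of banning sampled passwords. The optimum is set by the popular passwords that happen to be undersampled. For steep distributions, these make it strictly better to leave rarely seen passwords off the list.

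## A Missing Proofs

*Proof of Claim 1.* The function $h$ is continuous and homogeneous of degree one on $\{0\le u\le m\}$. It decreases in $u$, and it increases strictly in $m$ from $0$ to $\infty$. So $M$ is well defined, monotone, homogeneous and continuous on the closed quadrant.

From $h(u,m)\le m-u$ we get $M(u,\ell)\ge u+\ell$. The equality cases follow from $h(0,m)=m$ and $h(u,u)=0$. For the last assertion, rescale so that $u+\ell=1$. Then $M(u,\ell)\ge1$, and the assertion follows from the uniform continuity of $M$ on compact sets. □

*Proof of Claim 2.* For $y\ge1$, the value $UB_\delta(w,w+y)$ is the $(1-\delta)$-quantile of the $\mathrm{Beta}(w+1,y)$ law. This is the law of $\Gamma_{w+1}/(\Gamma_{w+1}+\Gamma'_y)$ for independent gamma variables with the indicated shapes. It increases stochastically in $w$ and decreases in $y$. For $y=0$ the value is $1$. This proves monotonicity.

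Now let $Y$ be binomial with mean $m$. Chernoff's bounds give $\Pr[Y\le w]\le e^{-h(w,m)}$ for $w\le m$, and $\Pr[Y\ge w]\le e^{-(w-m)^2/(2w)}$ for $w>m$. Setting each right side equal to $\delta$ and solving for $m$ gives the two inequalities. They are trivial when the solution lies outside $[0,n]$. □
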